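**THE BAYESIAN BOOTSTRAP AS A SHARP LOWER BOUND FOR RECURSIVE CONDITIONALLY IDENTICALLY DISTRIBUTED SEQUENCES**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequence $(X_n)$, with values in a Borel subset of a Polish space, such that $X_1\sim\sigma_0$ and the predictive distributions satisfy
$$\sigma_n=Q_n\,\sigma_{n-1}+(1-Q_n)\,\delta_{X_n},$$
where $Q_n\in[0,1]$ is any measurable function of $X_1,\dots,X_{n-1}$. Berti, Dreassi, Pratelli and Rigo showed that some weights $Q_n$ make $X_n$ converge a.s., while others prevent convergence. We study what can be obtained between these extremes. Suppose the limit $\mu$ of the empirical measures obeys a hereditary constraint on its support, such as having at most $k$ points. Then $\mu$ dominates, in convex order, the Bayesian bootstrap of an i.i.d. sample from $\sigma_0$ stopped just before it violates the constraint. This bound can be approached arbitrarily closely. Two more results are proved for nonatomic $\sigma_0$. The symmetric Dirichlet prior with parameter $c$ on $k\ge2$ i.i.d. atoms is a weak limit of laws of $\mu$ if and only if $c\le1$. Also, the possible laws of the set of limit points of $(X_n)$ are identified, up to an arbitrarily small error in total variation.

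*Mathematics Subject Classification.* 60G09, 60G25, 60E15, 62F15.

*Key words and phrases.* Bayesian bootstrap, Conditional identity in distribution, Convex order, Lookdown construction, Predictive distribution.

## 1. Introduction

We work on a Borel subset $S$ of a Polish space, with distance $d$, and write $\mathcal P$ for the set of Borel probability measures on $S$. For $\nu,\nu'\in\mathcal P$, we put $\nu(f)=\int f\,d\nu$ and $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. The $m$-fold product of $\nu$ is $\nu^m$. "Random probability measure" is shortened to r.p.m.

Given $\sigma_0\in\mathcal P$, the sequences of interest are those satisfying
$$P(X_n\in\cdot\mid\mathcal F_{n-1})=\sigma_{n-1},\qquad \sigma_n=Q_n\,\sigma_{n-1}+(1-Q_n)\,\delta_{X_n},\qquad n\ge1. \tag{1}$$
Here $\mathcal F_n=\sigma(X_1,\dots,X_n)$, $\mathcal F_0$ is trivial, and the weight $Q_n\in[0,1]$ is $\mathcal F_{n-1}$-measurable. In this paper, a *strategy* is any choice of such weights. The rule (1) comes from [2]. It includes Dirichlet sequences and exponential smoothing.

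Under (1), the sequence $(X_n)$ is conditionally identically distributed (c.i.d.). Hence its empirical measures converge weakly a.s. to an r.p.m. $\mu$; see [4]. The law of $\mu$ is the prior implied by the strategy. For bounded measurable $f:S\to\mathbb R$, the sample mean and the sample variance of $f(X_1),\dots,f(X_n)$ converge a.s. to
$$V=\mu(f)\qquad\text{and}\qquad L=\mu(f^2)-\mu(f)^2 .$$

**1.1. Partial convergence.** Berti, Dreassi, Pratelli and Rigo [3] found two opposite regimes. If the $Q_n$ stay in a fixed compact subinterval of $(0,1)$, then $X_n$ converges a.s. If $\sigma_0$ is nondegenerate, the $Q_n$ are positive and $\sum_n(1-Q_n)<\infty$ a.s., then convergence fails even in probability. Under a summability and a monotonicity assumption, they also proved a stable CLT with variance $L$.

Since the weights can react to the data in any way, one might hope to refine these results by prescribing *how much* of the sequence converges. For instance, one could ask that:

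- **(i)** $\mu$ has at most $k$ support points, as happens if $(X_n)$ has at most $k$ limit points;
- **(ii)** $g(X_n)$ converges in probability, for a given bounded measurable $g:S\to\mathbb R$;
- **(iii)** the support of $\mu$ has diameter at most $r$.

Full convergence meets all these requests, but it gives $L=0$. The problem is how much variability can be kept. General exchangeable sequences can keep a great deal. In case (ii), one can draw the value of $g$ once and then sample from $\sigma_0$ conditioned on that value. We show that (1) is much more rigid, and we find the exact bound.

To treat (i)–(iii) together, call a *constraint* any family $\mathcal H$ of finite subsets of $S$ which contains the singletons, is closed under taking subsets, and is such that
$$H_m=\big\{x\in S^m:\{x_1,\dots,x_m\}\in\mathcal H\big\}$$
is Borel for each $m$. Say that $\nu\in\mathcal P$ *satisfies* $\mathcal H$ if $\nu^m(H_m)=1$ for all $m$. A strategy satisfies $\mathcal H$ if $\mu$ does so a.s.

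Request (i) corresponds to the family $\mathcal H_k$ of sets with at most $k$ points, and (iii) to the finite sets of diameter at most $r$. Request (ii) corresponds to the finite sets on which $g$ is constant. Indeed, the only possible limit of $g(X_n)$ is its Cesàro limit $\mu(g)$, and $E\{(g(X_n)-\mu(g))^2\}\to E\{\mu(g^2)-\mu(g)^2\}$.

**1.2. Earlier work.** With two colors and nonrandom weights in $(0,1)$, the rule (1) is a time-dependent Pólya urn. In that case, $\mu$ is a.s. degenerate if and only if $\sum_n(1-Q_n)^2=\infty$ [10]. Conditions for one color to disappear are in [13].

With weights independent of the data, (1) is a discrete-time relative of the $\Lambda$-Fleming–Viot processes, and we borrow from their theory. The insertion of Subsection 2.3 is one step of the lookdown construction of Donnelly and Kurtz [5]. The negative binomial displacement in Lemma 3 is that of Hénard's fixation line [7]. The ordering of types by persistence is studied in [6] and [9], and Theorem 10(a) adapts this idea to data-dependent weights.

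The closest result to ours concerns the Fleming–Viot diffusion. When only $k$ types are first left, their frequencies are uniform on the simplex, like the block frequencies of Kingman's coalescent [8]. See Achaz, Lambert and Schertzer [1], who also discuss the $\Lambda$ case. Lemma 5 is a discrete counterpart of this fact for a general constraint. To our knowledge, it has not been shown before that the resulting law is *extremal*. We prove this among all strategies, including those which observe the frequencies and try to balance them.

**1.3. Main results.** Let $(T_i)$ be i.i.d. with law $\sigma_0$, and let $(\xi_i)$ be an independent i.i.d. sequence of standard exponentials. Given a constraint $\mathcal H$, define
$$N=\sup\big\{m:\{T_1,\dots,T_m\}\in\mathcal H\big\},\qquad \beta=\frac{\sum_{i=1}^N\xi_i\,\delta_{T_i}}{\sum_{i=1}^N\xi_i}, \tag{2}$$
with $\beta=\sigma_0$ if $N=\infty$. Thus $\beta$ is Rubin's Bayesian bootstrap [12] of the longest admissible initial sample. Our main result holds for every $\sigma_0$ and every $\mathcal H$.

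- For each bounded measurable $f:S\to\mathbb R^p$ and each convex $\psi:\mathbb R^p\to\mathbb R$,
$$\inf E\,\psi(\mu(f))=E\,\psi(\beta(f)),$$
where the infimum is over all strategies satisfying $\mathcal H$.

In fact, for each such strategy, the law of $\mu$ can be produced by first drawing $\beta$ and then running a recursion of type (1) from $\beta$. We do not claim that the infimum is attained.

As an illustration, let $v$ be the variance of a bounded real $f$ under $\sigma_0$. In case (i), with $\sigma_0$ nonatomic,
$$\sup E(L)=\frac{k-1}{k+1}\,v .$$
In case (ii), if $g$ is a fair bit independent of $f$ under $\sigma_0$,
$$\sup E(L)=(3-4\log2)\,v\approx0.227\,v .$$
So, forcing a single bit to converge destroys on average more than 77% of the variance of every bounded feature independent of that bit.

For nonatomic $\sigma_0$, we also prove the following.

- Let $k\ge2$ and let $(D_1,\dots,D_k)$ be Dirichlet$(c,\dots,c)$, independent of $(T_i)$. The law of $\sum_{i\le k}D_i\delta_{T_i}$ is a weak limit of priors implied by strategies if and only if $c\le1$.
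- Under any strategy, the set of limit points of $(X_n)$ can be represented as the closure of $\{T_i:i\le K\}$ for a random $K\le\infty$. Conversely, every such random set is obtained up to an event of arbitrarily small probability. Although the weights are predictable, $K$ need not be a stopping time for $(T_i)$.

## 2. Preliminaries

All state spaces below are standard Borel. We use regular conditional distributions, glue couplings, and enlarge probability spaces without further mention.

**2.1. Recursive schemes.** It is convenient to allow a random starting point and randomized weights. A *scheme* consists of a filtration $(\mathcal G_n)$, a $\mathcal G_0$-measurable r.p.m. $\nu_0$, predictable weights $Q_n\in[0,1]$ and an adapted sequence $(Y_n)$ such that
$$P(Y_n\in\cdot\mid\mathcal G_{n-1})=\nu_{n-1},\qquad \nu_n=Q_n\nu_{n-1}+(1-Q_n)\delta_{Y_n}.$$
For bounded measurable $f$, the sequence $\nu_n(f)$ is a martingale. Hence $(Y_n)$ is c.i.d. with respect to $(\mathcal G_n)$. By [4], its empirical measures converge weakly a.s. to an r.p.m. $\mu$, called the *limit* of the scheme, and
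$$\nu_n(f)=E\{\mu(f)\mid\mathcal G_n\}\longrightarrow\mu(f)\quad\text{a.s.}$$
For any $\mathcal G_0$-measurable point $x$, the recursion gives
$$E\big\{(\nu_n\{x\}-\nu_{n-1}\{x\})^2\mid\mathcal G_{n-1}\big\}\le(1-Q_n)^2\,\nu_{n-1}\{x\}. \tag{3}$$

For r.p.m.'s $\alpha$ and $\gamma$, write $\alpha\preceq\gamma$ if some scheme has $\nu_0\sim\alpha$ and limit distributed as $\gamma$. By Jensen's inequality,
$$\alpha\preceq\gamma\quad\Longrightarrow\quad E\,\psi(\alpha(f))\le E\,\psi(\gamma(f)) \tag{4}$$
for bounded measurable $f:S\to\mathbb R^p$ and convex $\psi$. We also let $W(\alpha,\gamma)$ be the infimum of $E\|\alpha-\gamma\|$ over all couplings. Convergence in $W$ implies convergence in distribution.

**Lemma 1.** *Consider a scheme with limit $\mu$.*

*(a) $E\|\nu_n-\mu\|\to0$.*

*(b) If $g:S^2\to[0,\infty)$ is bounded, measurable and null on the diagonal, then*
$$E\{\nu_n^2(g)\mid\mathcal G_{n-1}\}=\{1-(1-Q_n)^2\}\,\nu_{n-1}^2(g)\quad\text{and}\quad E\,\mu^2(g)\le E\,\nu_0^2(g).$$

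*(c) If $\nu_0=\sigma_0$ and $\sigma_0$ is nonatomic, then $(X_{n+1})_{n\ge1}\sim(Y_n)_{n\ge1}$ for some strategy.*

*Proof.* (a) Let $\Pi_n=Q_1\cdots Q_n$, $\Pi=\lim_n\Pi_n$ and $A=\{Y_1,\dots,Y_k\}$. Both $\nu_n$ and $\mu$ dominate $\Pi\nu_0$, so
$$\|\nu_n-\mu\|\le\sum_{x\in A}|\nu_n\{x\}-\mu\{x\}|+\nu_n(A^c)-\Pi\,\nu_0(A^c).$$
The sum tends to $0$, because $\nu_n\{Y_i\}=E(\mu\{Y_i\}\mid\mathcal G_n)$ for $n\ge i$. For $n\ge k$, we have $E\,\nu_n(A^c)=E\{\Pi_k\,\nu_0(A^c)\}$. Thus $\limsup_nE\|\nu_n-\mu\|\le E(\Pi_k-\Pi)$. Now let $k\to\infty$.

(b) Expanding $\nu_n^2$ gives the factor $Q_n^2+2Q_n(1-Q_n)$. The inequality then follows from (a).

(c) Give weight $1$ to the first step, so that $\sigma_1=\sigma_0$. Since $\sigma_0$ is nonatomic, there is an i.i.d. uniform sequence $(U_n)$ which is a measurable function of $X_1$. Use $U_n$ to draw the $(n+1)$-th weight from the conditional law of $Q_n$ given $(Q_i,Y_i)_{i<n}$, evaluated at the weights and observations of steps $2,\dots,n$. This defines a strategy with the required law. □

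**2.2. The stopped Bayesian bootstrap.** Fix a constraint $\mathcal H$. For $\nu\in\mathcal P$, let $\nu^*$ be the r.p.m. defined by (2) with $\nu$ in place of $\sigma_0$. For an r.p.m. $\alpha$, define $\alpha^*$ in the same way, conditionally on $\alpha$. In particular, $\beta=\sigma_0^*$.

If $\nu$ satisfies $\mathcal H$, then $N=\infty$ and $\nu^*=\nu$ a.s. Otherwise $\nu^m(H_m)<1$ for some $m$, and splitting $(T_i)$ into blocks of length $m$ shows that $N<\infty$ a.s.

The event $\{N=m\}$ is invariant under permutations of $T_1,\dots,T_m$. Therefore,
$$(T_1,\dots,T_m)\ \text{ is exchangeable given } N=m. \tag{5}$$
One consequence is that $E\,\nu^*(f)=E\,f(T_1)=\nu(f)$.

**Lemma 2.** *Let $f:S\to\mathbb R^p$ be measurable, with Euclidean norm $|f|\le1$. For all $\nu\in\mathcal P$ and all integers $M\ge1$,*
$$E\big\{|\nu^*(f)-\nu(f)|^2\,1_{\{N\ge M\}}\big\}\le5/M. \tag{6}$$
*Moreover, if $E\|\alpha_n-\alpha\|\to0$, then $\alpha_n^*(f)\to\alpha^*(f)$ in distribution.*

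*Proof.* Let $\bar f_m=m^{-1}\sum_{i\le m}f(T_i)$. Given $(T_i)$, on $\{N=m\}$, the vector $\nu^*(f)$ has mean $\bar f_m$ and total variance at most $1/(m+1)$. Doob's inequality for reversed martingales gives $E\sup_{m\ge M}|\bar f_m-\nu(f)|^2\le4/M$. This proves (6).

Next, construct $\nu^*$ and $(\nu')^*$ with the same $(\xi_i)$, and with samples whose first $M$ terms agree with probability at least $1-M\|\nu-\nu'\|$. When these terms agree, either the two bootstraps coincide or both values of $N$ are at least $M$. By (6),
$$E|\nu^*(f)-(\nu')^*(f)|\le2(M+1)\|\nu-\nu'\|+2\sqrt{5/M}.$$
Apply this conditionally on $(\alpha_n,\alpha)$. Then let $n\to\infty$ and $M\to\infty$, in this order. □

**2.3. Insertion.** Let $T=(T_i)$ be i.i.d. with law $\nu$. Fix $q\in(0,1)$ and put $a=1-q$. Take i.i.d. Bernoulli$(a)$ variables $(\eta_j)$, independent of $T$, and define
$$J=\min\{j:\eta_j=1\},\qquad Y=T_J.$$
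Form a sequence $T'$ by writing $Y$ at the places where $\eta_j=1$, and filling the other places with $(T_i:i\ne J)$ in their original order.

Given $(\eta_j)$, the variables $Y$ and $(T_i:i\ne J)$ are i.i.d. with law $\nu$. Hence
$$Y\sim\nu\quad\text{and, given }Y,\quad T'\text{ is i.i.d. with law }q\nu+a\delta_Y. \tag{7}$$
Note that $T'$ is simply $T$ with extra copies of $T_J$ inserted after place $J$. So $T$ and $T'$ have the same distinct values, in the same order of appearance.

## 3. Results

The key fact is that an update followed by the bootstrap has the same law as the bootstrap followed by an update with a different, random weight.

**Lemma 3.** *Let $\nu\in\mathcal P$, $q\in[0,1]$, $a=1-q$ and $Y\sim\nu$. There is a $[0,1]$-valued random variable $R$, defined jointly with $(N,\nu^*)$, such that*
$$(q\nu+a\delta_Y)^*\ \sim\ R\,\nu^*+(1-R)\,\delta_Z, \tag{8}$$
*where $Z$ has conditional law $\nu^*$ given $(N,\nu^*,R)$. The law of $(N,\nu^*,R)$ depends measurably on $(\nu,q)$. Moreover, $R>0$ a.s. if $q>0$, and*
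$$E\{(1-R)^2\mid N\}\le a^2\min(1,aN). \tag{9}$$

*Proof.* If $q=1$, take $R=1$. If $q=0$, take $R=0$. In this case (8) holds because point masses satisfy $\mathcal H$ and $Z\sim\nu$.

Let $0<q<1$. By (7), the left side of (8) can be constructed from the sample $T'$. If $\nu$ satisfies $\mathcal H$, all initial segments of $T'$ form sets in $\mathcal H$, and $R=q$ works. So assume $N<\infty$ a.s., and condition on $N=m$.

Let $G$ be the number of ones in $(\eta_j)$ before the $m$-th zero. If $G=0$, the first $m+1$ terms of $T$ and $T'$ agree. If $G\ge1$, then $J\le m$ and $T_{m+1}$ is moved to the place of the $m$-th zero. The longest admissible initial segment of $T'$ then consists of $T_1,\dots,T_m$ and $G-1$ extra copies of $T_J$. In particular, when $G\le1$ the two bootstraps have the same conditional law, and we take $R=1$.

Now condition also on $(\eta_j)$, with $G=h\ge2$. By (5), the law of the bootstrap is unchanged if $J$ is replaced by an independent index $I$, uniform on $\{1,\dots,m\}$. Thus the left side of (8) is conditionally distributed as
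$$\frac{\sum_{i=1}^m\xi_i\delta_{T_i}+(\xi_0+\Gamma)\,\delta_{T_I}}{\Sigma+\Gamma},\qquad\Sigma=\sum_{i=0}^m\xi_i. \tag{10}$$
Here $\xi_0$ is a further standard exponential and $\Gamma$ is the sum of $h-2$ more, all independent. Define
$$D_i=\frac{\xi_i+\xi_0\,1_{\{I=i\}}}{\Sigma},\qquad R=\frac{\Sigma}{\Sigma+\Gamma}.$$
Then (10) equals
$$R\sum_{i=1}^mD_i\delta_{T_i}+(1-R)\,\delta_{T_I}.$$

Given $I=i$, the vector $D$ is Dirichlet with $i$-th parameter $2$ and all other parameters $1$. It is independent of $\Sigma$, whose law does not depend on $i$. Hence $R$, $(D,I)$ and $T$ are independent. Further, given $I=i$, the density of $D$ relative to the uniform law on the simplex is $z\mapsto mz_i$. It follows that $D$ is uniform and $P(I=i\mid D)=D_i$. (This is the size-biasing identity used in [14].)

Therefore $\sum_iD_i\delta_{T_i}$ has the conditional law of $\nu^*$, and $Z=T_I$ is a draw from it. This proves (8), with $R=1$ if $G\le2$ and $R\sim\text{Beta}(m+1,G-2)$ if $G\ge3$. Measurability and positivity are clear from this description.

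Finally, for $h\ge3$ and still given $N=m$,
$$E\{(1-R)^2\mid G=h\}=\frac{(h-2)(h-1)}{(m+h-1)(m+h)}\le\frac{h(h-1)}{(m+h-1)(m+h-2)}.$$
The last ratio is $P(\eta_1=\eta_2=1\mid G=h)$. Hence
$$E\{(1-R)^2\mid N=m\}\le P(\eta_1=\eta_2=1,\ G\ge3)=a^2(1-q^m),$$
which gives (9). □

We can now prove the lower bound. No assumption is made on $\sigma_0$ or on the weights.

**Theorem 4.** *For every constraint $\mathcal H$ and every strategy, $\beta\preceq\mu^*$. In particular, if the strategy satisfies $\mathcal H$, then $\beta\preceq\mu$.*

*Proof.* Apply Lemma 3 conditionally on $\mathcal F_{n-1}$, with $(\nu,q)=(\sigma_{n-1},Q_n)$. We obtain a pair $(\sigma_{n-1}^*,\widetilde R_n)$ such that updating $\sigma_{n-1}^*$ with weight $\widetilde R_n$, by a draw from $\sigma_{n-1}^*$, produces the law of $\sigma_n^*$. Let $\kappa_n(\nu)$ be the conditional law of $\widetilde R_n$ given $\sigma_{n-1}^*=\nu$.

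On a new probability space, take $\nu_0\sim\beta$. At step $n$, given the past, draw $R_n$ from $\kappa_n(\nu_{n-1})$ and then $Z_n$ from $\nu_{n-1}$. Set
$$\nu_n=R_n\nu_{n-1}+(1-R_n)\delta_{Z_n}.$$
This is a scheme for the filtration $\mathcal G_n=\sigma(\nu_0,R_1,Z_1,\dots,R_n,Z_n,R_{n+1})$. By induction,
$$(\nu_{n-1},R_n)\sim(\sigma_{n-1}^*,\widetilde R_n)\quad\text{and}\quad\nu_n\sim\sigma_n^*\qquad\text{for all }n\ge1. \tag{11}$$

Let $\gamma$ be the limit of this scheme, and let $f:S\to\mathbb R^p$ be bounded and measurable. Then $\nu_n(f)\to\gamma(f)$ a.s. By Lemmas 1(a) and 2, $\sigma_n^*(f)\to\mu^*(f)$ in distribution. So $\gamma(f)\sim\mu^*(f)$ for all $f$ and $p$, that is, $\gamma\sim\mu^*$.

If the strategy satisfies $\mathcal H$, then $\mu^*=\mu$ a.s. □

To show that the bound is sharp, we use two phases. The first is exponential smoothing with a weight close to $1$, stopped when the constraint is nearly met.

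**Lemma 5.** *Suppose $\sigma_0$ does not satisfy $\mathcal H$. For $a,\delta\in(0,1)$, let $Q_n=1-a$ for all $n$ and*
$$\tau=\inf\{n\ge0:\sigma_n(A)\ge1-\delta\text{ for some }A\in\mathcal H\}.$$
*Then $\tau<\infty$ a.s. and*
$$\lim_{\delta\to0}\ \limsup_{a\to0}\ W(\sigma_\tau,\beta)=0.$$

*Proof.* It suffices to consider sets $A$ made of atoms of $\sigma_0$ and observed values. There are countably many of them, so $\tau$ is a stopping time and $A$ can be selected measurably.

On $\{\tau>n\}$, every atom of $\sigma_n$ has mass less than $1-\delta$. So $\sigma_n^2$ puts mass at least $\delta$ off the diagonal. By Lemma 1(b),
$$P(\tau>n)\le(1-a^2)^n/\delta. \tag{12}$$

Replace all weights after time $\tau$ by $1$, so that $\mu=\sigma_\tau$. Let $(\nu_n,R_n)$ be the scheme built for this strategy in the proof of Theorem 4. Its limit $\gamma$ is distributed as $\sigma_\tau^*$. Since all $R_n>0$, the $\nu_n$ have a common finite support $F$, which also carries $\gamma$. The numbers $u_k=P(|F|>k)$ depend only on the law of $\beta$, and they tend to $0$.

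*We first compare $\sigma_\tau^*$ with $\beta$.* Let $N_n$ be the value of $N$ in the construction of $\sigma_n^*$. It is finite, since $\sigma_n\ge(1-a)^n\sigma_0$. On $\{\tau>n\}$, as long as the values sampled from $\sigma_n$ form a set in $\mathcal H$, the next one is new with conditional probability at least $\delta$. By (11), the number of distinct values among the first $N_n$ is distributed as $|F|$. Hence, for all $M$ and $k$,
$$P(\tau>n,\ N_n\ge M)\le u_k+P\{\text{Bin}(M,\delta)\le k\}.$$
Define
$$\theta=\inf_{M,k}\big[\,aM+u_k+P\{\text{Bin}(M,\delta)\le k\}\,\big].$$
For fixed $\delta$, we have $\theta\to0$ as $a\to0$. By (9), (11), (12) and the inequality $\min(x,y)\le\sqrt{xy}$,
$$\sum_{n\ge0}E\{(1-R_{n+1})^2\}\le a^2\sum_{n\ge0}\min\big\{\theta,\,(1-a^2)^n/\delta\big\}\le2\sqrt{\theta/\delta}.$$
By (3), the same number bounds $E\sum_{x\in F}(\gamma\{x\}-\nu_0\{x\})^2$. Thus
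$$E\|\gamma-\nu_0\|\le u_k+\sqrt{2k}\,(\theta/\delta)^{1/4}\qquad\text{for all }k.$$
So, for fixed $\delta$, $W(\sigma_\tau^*,\beta)\to0$ as $a\to0$.

*We next compare $\sigma_\tau^*$ with $\sigma_\tau$.* Condition on $\sigma_\tau=\nu$, and take $A\in\mathcal H$ with $\nu(A^c)\le\delta$. Then $P(N<M)\le M\delta$. Let $f$ be the vector of the indicators of $A^c$ and of the points of $A$, so that $|f|=1$. If $\nu^*$ has at most $k$ support points, at most $k$ coordinates of $\nu^*(f)-\nu(f)$ are positive. In that case,
$$\|\nu^*-\nu\|\le\delta+\sqrt k\,|\nu^*(f)-\nu(f)|.$$
By (6),
$$E\|\sigma_\tau^*-\sigma_\tau\|\le u_k+(M+1)\delta+\sqrt{5k/M}.$$
This bound does not involve $a$. It is made arbitrarily small by choosing first $k$, then $M$, and then any sufficiently small $\delta$. □

The second phase enforces the constraint exactly, while moving the predictive distribution only a little. Define
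$$r_k(\nu)=\inf\{\nu(F^c):|F|\le k\},$$
and note that $|r_k(\nu)-r_k(\nu')|\le\|\nu-\nu'\|$.

**Lemma 6.** *Let $\nu\in\mathcal P$, let $A$ be finite and let $t>1$. Consider the scheme with $\nu_0=\nu$ and*
$$Q_n=1-\frac2{t+n}\ \text{ if }Y_1,\dots,Y_{n-1}\in A,\qquad Q_n=\frac12\ \text{ otherwise}.$$
*Let $\mu$ be its limit and $\Omega_A=\{Y_n\in A\text{ for all }n\}$. Then:*

*(a) $P(\Omega_A^c)\le t\,\nu(A^c)$, and $(Y_n)$ is a.s. eventually constant on $\Omega_A^c$;*

*(b) $P(\Omega_A,\ \mu\{x\}=0)\le4/(t\,\nu\{x\})$ whenever $\nu\{x\}>0$;*

*(c) $E\|\mu-\nu\|\le t\,\nu(A^c)+r_k(\nu)+2\sqrt{k/t}$ for all $k$.*

*Proof.* The first exit from $A$ occurs at time $n+1$ with probability at most
$$\nu(A^c)\prod_{i=1}^n\Big(1-\frac2{t+i}\Big)=\nu(A^c)\,\frac{t(t-1)}{(t+n-1)(t+n)}.$$
The sum over $n\ge0$ is $t\,\nu(A^c)$. In any scheme with constant weights $1/2$, Lemma 1(b) yields $P(Y_{n+1}\ne Y_n)\le(3/4)^{n-1}$. Applying this after the exit time, the Borel–Cantelli lemma completes (a).

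Now couple the scheme with the one which uses the weights $1-2/(t+n)$ forever, so that the two agree on $\Omega_A$. If $\mu'$ is the limit of the latter, (3) gives
$$E\big\{(\mu'\{x\}-\nu\{x\})^2\big\}\le\nu\{x\}\sum_{n\ge1}\frac4{(t+n)^2}\le\frac{4\,\nu\{x\}}t.$$
Chebyshev's inequality proves (b). If $|F|\le k$, then
$$E\|\mu'-\nu\|\le\nu(F^c)+\sum_{x\in F}E|\mu'\{x\}-\nu\{x\}|\le\nu(F^c)+2\sqrt{k/t}.$$
Together with (a), this proves (c). □

The next result is the converse of Theorem 4.

**Theorem 7.** *Suppose $\sigma_0$ does not satisfy $\mathcal H$, and let $\epsilon>0$. There is a strategy such that $W(\mu,\beta)<\epsilon$ and, a.s., $X_n$ eventually stays in a random set belonging to $\mathcal H$. In particular, this strategy satisfies $\mathcal H$.*

*If $\sigma_0$ is also nonatomic, the same holds with $\beta$ replaced by any r.p.m. $\gamma$ such that $\beta\preceq\gamma$.*

*Proof.* Take a scheme $(\nu_n,R_n,Z_n)$ with $\nu_0\sim\beta$ and limit $\gamma$. By Lemma 1(a), $E\|\nu_l-\gamma\|<\epsilon/6$ for some $l$. For the first assertion, simply let $\gamma=\nu_0$ and $l=0$.

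With $u_k$ as in the proof of Lemma 5, choose $k$ such that $u_k<\epsilon/6$. Then choose $t>1$ such that $2\sqrt{k/t}<\epsilon/6$. By Lemma 5, there are $\delta$ and $a$ such that $t\delta<\epsilon/6$ and $W(\sigma_\tau,\beta)<\epsilon/6$.

Use the weight $1-a$ up to time $\tau$, and select $A\in\mathcal H$ with $\sigma_\tau(A^c)\le\delta$. At that time, use extra randomness to draw $\nu_0\sim\beta$ in such a way that $E\|\sigma_\tau-\nu_0\|<\epsilon/6$. Then, for $i=1,\dots,l$:

- draw $R_i$ from its conditional law given $\nu_0$ and $(R_j,Z_j)_{j<i}$, and put $Q_{\tau+i}=R_i$;
- draw $(X_{\tau+i},Z_i)$ from a maximal coupling of $\sigma_{\tau+i-1}$ and $\nu_{i-1}$.

Since
$$\|\sigma_{\tau+i}-\nu_i\|\le R_i\,\|\sigma_{\tau+i-1}-\nu_{i-1}\|+(1-R_i)\,1_{\{X_{\tau+i}\ne Z_i\}},$$
the expected distance does not increase. Hence $E\|\sigma_{\tau+l}-\nu_l\|<\epsilon/6$. As $\nu_l$ is carried by the support of $\nu_0$, this gives $E\,r_k(\sigma_{\tau+l})<2\epsilon/6$. The martingale property gives $E\,\sigma_{\tau+l}(A^c)\le\delta$.

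From time $\tau+l$ on, use the weights of Lemma 6. The sequence eventually stays in $A$ or in a singleton, and $E\|\mu-\sigma_{\tau+l}\|<4\epsilon/6$. Adding the three errors, we get $W(\mu,\gamma)<\epsilon$.

If $l=0$, the weights depend only on the observations, so they form a strategy. If $l>0$, Lemma 1(c) removes the randomization. □

Thus, for nonatomic $\sigma_0$ not satisfying $\mathcal H$, the priors of the strategies satisfying $\mathcal H$ form a $W$-dense subset of the laws reachable from $\beta$. The formulas of Subsection 1.3 now follow.

**Corollary 8.** *Let the infimum and the supremum below be over the strategies satisfying $\mathcal H$. For bounded measurable $f:S\to\mathbb R^p$ and convex $\psi:\mathbb R^p\to\mathbb R$,*
$$\inf E\,\psi(\mu(f))=E\,\psi(\beta(f)).$$
*If $p=1$, and $(N-1)/(N+1)$ is read as $1$ when $N=\infty$, then*
$$\sup E(L)=\frac12\,E\Big\{\frac{N-1}{N+1}\,\big(f(T_1)-f(T_2)\big)^2\Big\}.$$

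*Proof.* The lower bound follows from Theorem 4 and (4). If $\sigma_0$ satisfies $\mathcal H$, both equalities are attained with $Q_n\equiv1$. Otherwise, the first equality follows from Theorem 7, since $\psi$ is Lipschitz on bounded sets.

As $E(L)=\sigma_0(f^2)-E(V^2)$, the supremum of $E(L)$ is the mean of
$$\beta(f^2)-\beta(f)^2=\frac12\sum_{i\ne j}D_iD_j\big(f(T_i)-f(T_j)\big)^2,$$
where $D_1,\dots,D_N$ are the normalized weights in (2). Given $(T_i)$ and $N=m$, each $D_iD_j$ with $i\ne j$ has mean $1/(m(m+1))$. Now use (5). □

In case (i), with $\sigma_0$ nonatomic, $N=k$ a.s. and the constant is $(k-1)/(k+1)$. In case (ii), with a fair bit independent of $f$, the variable $N$ is independent of $(f(T_i))$ and $P(N=m)=2^{-m}$. The constant is then
$$\sum_{m\ge1}2^{-m}\,\frac{m-1}{m+1}=3-4\log2 .$$

We next locate the exact boundary within a classical family of priors. In the following theorem, the approximating strategies are not required to satisfy any constraint.

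**Theorem 9.** *Let $\sigma_0$ be nonatomic, $k\ge2$ and $c>0$. Let $\gamma_c=\sum_{i=1}^kD_i\delta_{T_i}$, where the $T_i$ are i.i.d. with law $\sigma_0$ and $D$ is an independent Dirichlet$(c,\dots,c)$ vector. There are strategies whose limits $\mu_j$ converge in distribution to $\gamma_c$ (for the weak topology on $\mathcal P$) if and only if $c\le1$.*

*Proof.* Take $\mathcal H=\mathcal H_k$, so that $\beta\sim\gamma_1$.

*Necessity.* Suppose $\mu_j\to\gamma_c$ in distribution. A sample of size $k+1$ from $\mu_j$ converges in distribution to one from $\gamma_c$, which a.s. contains a tie. So, for each $r>0$, the former has two terms at distance less than $r$ with probability tending to $1$.

By Lemma 1(b), the probability that it has two terms at a distance in $(0,r)$ is at most
$$\binom{k+1}2\,\sigma_0^2\{(x,y):0<d(x,y)<r\}.$$
This bound does not depend on $j$ and vanishes as $r\to0$. Hence $E\,\mu_j^{k+1}(H_{k+1})\to1$. A union bound over subsamples of size $k+1$ gives $E\,\mu_j^M(H_M)\to1$ for every $M$.

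Take a bounded continuous $f$ with variance $v>0$ under $\sigma_0$. By (6), $\mu_j^*(f)-\mu_j(f)\to0$ in $L^2$. Theorem 4 and (4) then give
$$\frac{c+1}{kc+1}\,v=\operatorname{Var}\gamma_c(f)=\lim_j\operatorname{Var}\mu_j^*(f)\ge\operatorname{Var}\beta(f)=\frac2{k+1}\,v.$$
Since $k\ge2$, this means $c\le1$.

*Sufficiency.* The case $c=1$ is contained in Theorem 7. Let $c<1$. By the same theorem, it suffices to approximate $\gamma_c$ by limits of schemes started from $\beta$. (The calculation below is akin to the coagulation identities for the two-parameter family in [11].)

We use weights independent of the observations and of $\beta$. The masses $z=(z_1,\dots,z_k)$ of the atoms $T_1,\dots,T_k$ then evolve independently of their locations. A step with weight $1-a$ has transition operator
$$P_a\phi(z)=\sum_iz_i\,\phi\big((1-a)z+ae_i\big),$$
where $e_i$ is the $i$-th unit vector. For a monomial $\phi(z)=\prod_iz_i^{r_i}$ of degree $r$,
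$$P_a\phi=P\{\text{Bin}(r,a)\le1\}\,\phi+\sum_{i=1}^k\sum_{j=2}^{r_i}\binom{r_i}ja^j(1-a)^{r-j}\,\frac{\phi}{z_i^{\,j-1}}. \tag{13}$$
This is a combination of monomials of degree at most $r$, with nonnegative coefficients summing to at most $1$. Also, $P_a\phi-\phi=O(a^2)$.

Let $\pi_b$ be the Dirichlet$(b,\dots,b)$ law. With rising factorials, $\pi_b(\phi)=\prod_i(b)_{r_i}/(kb)_r$. For $2\le j\le r$, put
$$I(b,r,j)=\int_0^1a^{j-2}(1-a)^{b+r-j}\,da=(j-2)!\,\frac{(b)_{r-j+1}}{(b)_r}.$$
These formulas give
$$I(kb,r,j)\,\pi_b(\phi/z_i^{\,j-1})=I(b,r_i,j)\,\pi_b(\phi).$$
Moreover, since $P\{\text{Bin}(r,a)\ge2\}=\sum_{l=1}^{r-1}l\,a^2(1-a)^{l-1}$,
$$\sum_{j=2}^r\binom rjI(b,r,j)=\sum_{l=0}^{r-1}\frac l{b+l}=r-b\,\frac{\partial}{\partial b}\log(b)_r.$$
Integrating (13) and using these two identities, we obtain
$$\int_0^1\pi_b(P_a\phi-\phi)\,(1-a)^{kb}\,\frac{da}{a^2}=-b\,\frac{\partial}{\partial b}\,\pi_b(\phi). \tag{14}$$

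For large $n$, let $s=n^{-1}\log(1/c)<1$ and $b_i=e^{-is}$. At step $i+1$, where $0\le i<n$, draw $a$ independently with density $s(1-a)^{kb_i}a^{-2}$ on $(s,1)$. This density has total mass less than $1$, and the remaining mass is placed at $a=0$. After $n$ steps, use weight $1$.

By (14), step $i+1$ takes $\pi_{b_i}$ to a law whose moments of degree at most $r$ differ from those of $\pi_{b_{i+1}}$ by $O(s^2)$, uniformly in $i$. By (13), later steps do not increase the maximal error over these moments. After $n$ steps, the error relative to $\pi_c$ is therefore $O(ns^2)=O(1/n)$. Since $r$ is arbitrary, the masses converge in distribution to $\pi_c$. □

Our last result concerns the paths of $(X_n)$. Let $C$ be the set of limits in $S$ of subsequences of $(X_n)$.

**Theorem 10.** *Let $\sigma_0$ be nonatomic.*

*(a) For every strategy, $(X_n)$ can be coupled with an i.i.d. sequence $(T_i)$ of law $\sigma_0$ and a random $K\in\{1,2,\dots,\infty\}$ so that*
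$$C=\overline{\{T_i:i\le K\}}\quad\text{a.s.}$$

*(b) Conversely, let $(T_i)$ be i.i.d. with law $\sigma_0$, let $K\in\{1,2,\dots,\infty\}$ have any joint law with $(T_i)$, and let $\epsilon>0$. For some strategy and some coupling, the above equality holds with probability at least $1-\epsilon$.*

*Proof.* Let $T^{(0)}=(T_i)$. If $0<Q_n<1$, obtain $X_n$ and $T^{(n)}$ from $T^{(n-1)}$ by insertion with $q=Q_n$, using fresh randomness. If $Q_n=1$, keep $T^{(n)}=T^{(n-1)}$ and draw $X_n$ afresh from $\sigma_{n-1}$. If $Q_n=0$, let $X_n$ and all terms of $T^{(n)}$ equal the first term of $T^{(n-1)}$, which is $T_1$.

By (7) and induction, $(X_n)$ satisfies (1), and $T^{(n)}$ is i.i.d. with law $\sigma_n$ given $\mathcal F_n$. Let $\Pi_n=Q_1\cdots Q_n$. On $\{\Pi_n>0\}$, the distinct values of $T^{(n)}$ in order of appearance are $T_1,T_2,\dots$. Hence, on this event,
$$P\big(x\text{ occurs in }(T_i)\text{ before any point of }A^c\mid\mathcal F_n\big)=\frac{\sigma_n\{x\}}{\sigma_n\{x\}+\sigma_n(A^c)} \tag{15}$$
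whenever the finite set $A$ and the point $x\in A$ are $\mathcal F_n$-measurable.

(a) If some $Q_n=0$, then $C=\{T_1\}$.

Next, suppose $(X_n)$ takes infinitely many values. Given $\mathcal F_n$, the value $X_{n+1}$ is new with probability $\Pi_n$. So $\sum_n\Pi_n=\infty$, by the conditional Borel–Cantelli lemma. As $\sigma_n\ge\Pi_n\sigma_0$, each set of positive $\sigma_0$-measure in a countable base of $S$ is visited infinitely often. Thus $C$ is the support of $\sigma_0$, and we take $K=\infty$.

In the remaining case, all $Q_n>0$ and $C$ is the finite nonempty set of values taken infinitely often. Fix a finite set of indices $I$ and an index $j\in I$. Put $A=\{X_i:i\in I\}$ and $x=X_j$. On the part of this case where $C=A$, we have a.s.
$$\sum_n\sigma_n\{x\}=\infty\quad\text{and}\quad\sum_n\sigma_n(A^c)<\infty.$$
The left side of (15) converges a.s., so these two relations force its limit to be $1$. This limit is the conditional probability of the same event given $\mathcal F_\infty$. Since there are countably many pairs $(I,j)$, a.s. every point of $C$ occurs in $(T_i)$ before any point of $C^c$. Therefore $C=\{T_1,\dots,T_K\}$ with $K=|C|$.

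(b) We may assume that $K$ is a function of $(T_i)$ and an independent uniform variable $U$. Choose $m$ and a measurable map $\kappa$, with values in $\{1,\dots,m\}\cup\{\infty\}$, such that
$$P\{K\ne\kappa(T_1,\dots,T_m,U)\}<\epsilon/4.$$
Choose $\rho\in(0,1)$ with $(4m+1)\rho<\epsilon/4$, and then $\zeta>0$ with $2\zeta/\rho^2<\epsilon/4$.

We claim that, for a suitable constant weight $1-a$ and a suitable $n$, there are $\mathcal F_n$-measurable $\widehat T_1,\dots,\widehat T_m$ such that
$$P(\widehat T_i\ne T_i\text{ for some }i\le m)<\zeta. \tag{16}$$

To see this, apply Lemma 5 to $\mathcal H_1,\dots,\mathcal H_m$, with the same $a$ and $\delta$, and call the stopping times $\tau_1,\dots,\tau_m$. The bootstrap for $\mathcal H_j$ has exactly $j$ atoms. Suppose $\nu$ tends in total variation to a measure whose support is a set $F$ of $j$ points. Then $F$ is eventually the set of the $j$ heaviest atoms of $\nu$, and
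$$\frac{\nu\{x\}}{\nu\{x\}+\nu(F^c)}\longrightarrow1\qquad\text{for all }x\in F.$$
Use (15) at time $\tau_j$, taking $\delta$ and then $a$ small. With probability as close to $1$ as we wish, $\{T_1,\dots,T_j\}$ is the set of the $j$ heaviest atoms of $\sigma_{\tau_j}$ for every $j\le m$. These sets determine $T_1,\dots,T_m$. Choosing $n$ so that $P(\max_j\tau_j>n)$ is small proves (16).

Use the weight $1-a$ up to time $n$, and let $\widehat K=\kappa(\widehat T_1,\dots,\widehat T_m,U)$. Let $\Delta$ be the conditional probability, given $\mathcal F_n$, of the event in (16). By Markov's inequality, $P(\Delta>\rho^2/2)<\epsilon/4$.

If $\Delta>\rho^2/2$ or $\widehat K=\infty$, use weight $1$ from then on. In this case $C$ is the support of $\sigma_0$, which is a.s. the closure of $\{T_i:i\ge1\}$.

Otherwise, let $A=\{\widehat T_1,\dots,\widehat T_{\widehat K}\}$. For $x\in A$, the ratio in (15) is at least $1-\Delta$. Hence
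$$0<\sigma_n(A^c)\le\rho^2\,\sigma_n\{x\}\qquad\text{for all }x\in A.$$
Continue with the weights of Lemma 6, where $t=\rho/\sigma_n(A^c)>1$. By parts (a) and (b) of that lemma, except with conditional probability at most $(4m+1)\rho$, the sequence stays in $A$ and $\mu$ charges every point of $A$. When this happens, $C=A$.

The total error is at most $\epsilon/4+\zeta+\epsilon/4+(4m+1)\rho<\epsilon$. Finally, Lemma 1(c) removes the randomization $U$. □

For example, let $\sigma_0$ be uniform on $S=[0,1]$ and let $0<r<1$. Taking the supremum over all strategies, Theorem 10 gives
$$\sup\,P\big(0<\limsup_nX_n-\liminf_nX_n\le r\big)=P(|T_1-T_2|\le r)=2r-r^2.$$
In particular, any strategy which keeps the asymptotic oscillation at most $r$ a.s. makes $X_n$ converge with probability at least $(1-r)^2$.
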